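# A Short Proof of the $O(n^{-1})$ Divergence Bound for Rotated Dithered Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotated dithered quantization, due to Kobus, Theis and Gündüz, approximately simulates an $n$-dimensional Gaussian channel. Their main theorem states that, for the integer lattice with a fixed moment-matched Weibull perturbation, the KL divergence from the simulated noise to Gaussian noise is $O(n^{-1})$. We give a short proof, valid for every $n$. Moment matching forces each squared noise coordinate to contain the target chi-squared law as a mixture component. Two integrations by parts against this component, followed by the Gaussian logarithmic Sobolev inequality, give the rate. No central limit theorem or Fourier analysis is used. The proof extends to any fixed lattice with a moment-matched Weibull perturbation of shape less than $2$.

## I. Introduction

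In channel simulation, an encoder that observes $X$ sends a short message from which a decoder produces a sample of $P_{Y|X}$. Applications include learned compression [2] and private federated learning [3]. General schemes achieve rates near the mutual information [4] but are expensive to run, whereas dithered quantization simulates uniform noise cheaply [5]. Kobus, Theis and Gündüz [1] rotate and perturb a dithered quantizer so that its error is within $O(n^{-1})$ of a Gaussian vector in KL divergence.

Their proof applies a limit theorem of Moulin and Johnstone [6] for the divergence between two i.i.d. sums. To meet its smoothness hypothesis, they group the coordinates in fives and analyze the singularities of a five-fold convolution in an appendix. Other routes to the rate $n^{-1}$ in the entropic central limit theorem use Edgeworth expansions [7] or assume a Poincaré inequality [8]–[10]. The latter fails here, because the squared coordinates have no exponential moment.

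This work gives a direct proof whose only imported result, beyond textbook facts, is Gross's logarithmic Sobolev inequality [11]. Several known ideas enter it:

- Splitting a smooth component off each summand in order to integrate by parts is Nummelin's splitting, as used by Bally and Caramellino [12].
- The chi-squared integration by parts formula goes back to Diaconis and Zabell [13]. Bailly et al. [14] apply it summand by summand under moment matching.
- Our function $\tau$ is a chi-squared analogue of Fathi's second-order Stein kernel [15]. Expressing a score through a Stein kernel and added Gaussian noise is the method of [16], [17]; see [18] for gamma targets.

What is particular to our proof is that the component split off is *the target law itself*. No noise has to be added and later removed, and conditioning on the split leaves the matched moments intact.

The contributions are:

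- A bound on the divergence from a chi-squared law for sums that contain a chi-squared term (Proposition 3).
- A proof of the main theorem of [1], for all $n$ and every moment-matched choice of positive scale and Weibull parameters (Proposition 4).
- The same rate for any fixed lattice, assuming matched moments and Weibull shape below $2$ (Proposition 5).

**Notation.** Logarithms are natural, $D$ is the KL divergence, and $G\sim\mathcal N(0,I_n)$. We write $Q_m$ for a $\chi^2_m$ random variable, with $Q_0=0$. Its density is $g_m(t)\propto t^{m/2-1}e^{-t/2}$ for $t>0$ and zero otherwise. Constants $c,C>0$ may change between occurrences and never depend on $n$ or $t$.

## II. Rotated Dithered Quantization

The scheme of [1] quantizes $X\in\mathbb R^n$ with subtractive dither on a randomly rotated copy of $s\mathbb Z^n$, where $s>0$, and perturbs the result at the decoder. The output is distributed as
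$$
X+RW,\qquad W=sU+Z.
$$
Here $R$ is Haar distributed on $SO(n)$, the $U_i$ are uniform on $[-\tfrac12,\tfrac12)$, and the $Z_i$ are Weibull, with $\mathbf P\{Z_i>z\}=e^{-(z/\lambda)^k}$ for $z\ge0$. All of these variables are independent.

The parameters $s=s(k)$ and $\lambda=\lambda(k)$ of [1] solve
$$
\mathbf E Z_i^2=1-\frac{s^2}{12},\qquad \mathbf E Z_i^4=\frac{7s^4}{240}-\frac{s^2}{2}+3. \tag{1}
$$
These equations say that $\mathbf EW_i^2=1$ and $\mathbf EW_i^4=3$. In other words, $W_i^2$ has the mean and variance of $Q_1$. They also force a tail heavier than the Gaussian one.

**Proposition 1.** *If $s,\lambda,k>0$ satisfy (1), then $k<2$.*

*Proof.* By (1), $\mathbf EZ_i^4-3(\mathbf EZ_i^2)^2=s^4/120>0$. With $\alpha=2/k$, this reads $\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2>3$. The ratio increases with $\alpha$ because $\Gamma$ is log-convex, and it equals $2$ at $\alpha=1$. Hence $\alpha>1$. ∎

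For $n\ge2$, each of $RW$ and $G$ is its norm times an independent uniform direction. The chain rule therefore gives
$$
D(P_{RW}\|P_G)=D(P_{\|W\|}\|P_{\|G\|})=D(P_{\|W\|^2}\|\chi^2_n). \tag{2}
$$

## III. KL-Divergence Analysis

**Theorem 2** (Gross [11]). *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. If $\int u^2\,d\gamma=1$ and $u$ has a weak gradient in $L^2(\gamma)$, then $\int u^2\log u^2\,d\gamma\le2\int\|\nabla u\|^2\,d\gamma$.*

We use it for radial functions. Let $n\ge2$, let $T>0$ have a positive $C^1$ density $p$ on $(0,\infty)$, and define the relative score
$$
\rho(t)=2t\Big(\log\frac p{g_n}\Big)'(t)=\frac{2(tp(t))'}{p(t)}+t-n .
$$
Take $u(y)^2=(p/g_n)(\|y\|^2)$. Then $\|\nabla u\|^2=u^2\rho(t)^2/(4t)$ at $t=\|y\|^2$, so
$$
D(P_T\|\chi^2_n)\le\frac12\,\mathbf E\Big[\frac{\rho(T)^2}{T}\Big]. \tag{3}
$$
The origin causes no difficulty. Almost every line parallel to an axis misses it, so $\nabla u$ is a weak gradient whenever the right side is finite.

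### A. Sums with a chi-squared term

The integer lattice needs only the case $d=1$ of the next result.

**Proposition 3.** *Let $d\ge1$ be an integer. Let $A>0$ have mean $d$, variance $2d$, and a density $a$ that is positive on $(0,\infty)$. Put*
$$
w(t)=\mathbf E\big[\big((A-d)(A-t)-2A\big)\mathbf 1_{\{A>t\}}\big],\qquad \kappa=\int_0^\infty\frac{w(t)^2}{a(t)}\,dt,
$$
*and suppose $\kappa<\infty$. Let $T=Q_m+A_1+\dots+A_\ell$, where $m\ge11$, the terms are independent, and $A_i\sim A$. Then, for an absolute constant $C_0$,*
$$
D(P_T\|\chi^2_{m+d\ell})\le C_0\,\kappa\,\frac{\ell^2}{m^3}.
$$

*Proof.* Assume $\ell\ge1$, since the case $\ell=0$ is trivial. Let $\tau=w/a$, so that $\mathbf E\,\tau(A)^2=\kappa$. For $f\in C_c^\infty(\mathbb R)$, we have
$$
\mathbf E[(A-d)f(A)-2Af'(A)]=\mathbf E[\tau(A)f''(A)]. \tag{4}
$$
To see this, substitute $f(x)=f(0)+xf'(0)+\int_0^x(x-t)f''(t)\,dt$ on the left. The coefficients of $f(0)$ and $f'(0)$ are $\mathbf E[A-d]=0$ and $\mathbf E[A^2-(d+2)A]=0$. By Fubini's theorem, what remains is $\int_0^\infty wf''$.

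The density $g_m$ is $C^2$ on $\mathbb R$ with bounded derivatives, and $2(tg_m)'=(m-t)g_m$. Integration by parts gives
$$
\mathbf E[(Q_m-m)f(Q_m)-2Q_mf'(Q_m)]=0,\qquad \mathbf Ef''(Q_m)=\mathbf E[h(Q_m)f(Q_m)], \tag{5}
$$
where
$$
h(t)=\frac{g_m''(t)}{g_m(t)}=\frac{(t-m+2)^2-2(m-2)}{4t^2}.
$$

Set $n=m+d\ell$. The density $p(t)=\mathbf E\,g_m(t-A_1-\dots-A_\ell)$ of $T$ is $C^1$ and positive on $(0,\infty)$. Let $f\in C_c^\infty(0,\infty)$. Applying (4) and (5) to one summand at a time, with the others held fixed, we obtain
$$
\begin{aligned}
\mathbf E[\rho(T)f(T)]&=\mathbf E[(T-n)f(T)-2Tf'(T)]\\
&=\mathbf E[(Q_m-m)f(T)-2Q_mf'(T)]+\ell\,\mathbf E[(A_1-d)f(T)-2A_1f'(T)]\\
&=\ell\,\mathbf E[\tau(A_1)f''(T)]\\
&=\ell\,\mathbf E[\tau(A_1)h(Q_m)f(T)].
\end{aligned}
$$
Hence $\rho(T)=\ell\,\mathbf E[\tau(A_1)h(Q_m)\mid T]$. By (3), Jensen's inequality, $T\ge Q_m$, and independence,
$$
D(P_T\|\chi^2_n)\le\frac{\ell^2}{2}\,\mathbf E\Big[\frac{\tau(A_1)^2h(Q_m)^2}{T}\Big]\le\frac{\kappa\ell^2}{2}\,\mathbf E\Big[\frac{h(Q_m)^2}{Q_m}\Big].
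$$
Finally, using $g_j(t)/t=g_{j-2}(t)/(j-2)$ five times,
$$
\mathbf E\Big[\frac{h(Q_m)^2}{Q_m}\Big]=\frac{\mathbf E\big[\big((Q_{m-10}-m+2)^2-2(m-2)\big)^2\big]}{16(m-2)(m-4)(m-6)(m-8)(m-10)}=O(m^{-3}),
$$
because $Q_{m-10}$ has mean $m-10$ and fourth central moment $O(m^2)$. ∎

### B. Integer lattice

**Proposition 4** (main theorem of [1]). *Let $s,\lambda,k>0$ satisfy (1). There is a constant $C$, depending only on these parameters, such that for every $n\ge1$,*
$$
D\big(P_{\|sU+Z\|^2}\,\big\|\,P_{\|G\|^2}\big)\le C/n .
$$

*Proof.* **Step 1: split off the target.** The density of $W_1$ is $p_W(x)=s^{-1}\mathbf P\{|Z_1-x|\le s/2\}$. Thus $r(x)=\frac12(p_W(x)+p_W(-x))$ is bounded, continuous and positive on $[0,\infty)$. The density $b$ of $B=W_1^2$ satisfies
$$
b(t)/g_1(t)=\sqrt{2\pi}\,e^{t/2}\,r(\sqrt t). \tag{6}
$$

For $x>s/2$, the mean value theorem shows that $p_W(x)$ equals the Weibull density at a point within $s/2$ of $x$. Also, $|W_1|\le Z_1+s/2$. With $\theta(t)=(\sqrt t/\lambda)^k$, these two facts give, as $t\to\infty$,
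$$
b(t)\ge e^{-(1+o(1))\theta(t)},\qquad \mathbf P\{B>t\}\le e^{-(1+o(1))\theta(t)}. \tag{7}
$$

By Proposition 1, $\theta(t)=o(t)$, so the ratio (6) tends to infinity. It is also continuous and positive on $[0,\infty)$. Hence $b\ge2\varepsilon g_1$ for some $\varepsilon\in(0,\frac12]$, and we may write
$$
b=\varepsilon g_1+(1-\varepsilon)a,\qquad b/2\le a\le2b,
$$
with $a$ a probability density. Let $A$ have density $a$. Since $b$ and $g_1$ both have mean $1$ and second moment $3$, so does $a$. Moreover, (6) gives $a/g_1\le Ce^{t/2}$, so
$$
\delta:=D(P_A\|\chi_1^2)\le\log C+\tfrac12<\infty .
$$

**Step 2: $\kappa$ is finite.** All moments of $A$ are finite. By Hölder's inequality,
$$
|w(t)|\le\mathbf E\big[(A^2+3A)\mathbf 1_{\{A>t\}}\big]\le C\,\mathbf P\{A>t\}^{3/4}.
$$
Therefore $w(t)^2/a(t)\le C\,\mathbf P\{B>t\}^{3/2}/b(t)$. This is bounded on bounded intervals because $b\ge2\varepsilon g_1$. By (7), it is at most $e^{-(1/2+o(1))\theta(t)}$ at infinity. Hence $\kappa<\infty$.

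**Step 3: average over the split.** Each $W_i^2$ can be drawn independently from $g_1$ with probability $\varepsilon$ and from $a$ otherwise. The number $M$ of draws from $g_1$ is $\mathrm{Binomial}(n,\varepsilon)$. Given $M=m$, the sum $\|W\|^2$ has the law of $T_m=Q_m+A_1+\dots+A_{n-m}$. By convexity of the divergence,
$$
D(P_{\|W\|^2}\|\chi^2_n)\le\sum_{m=0}^n\mathbf P\{M=m\}\,D(P_{T_m}\|\chi^2_n).
$$
Data processing gives $D(P_{T_m}\|\chi_n^2)\le n\delta$ for every $m$, which settles $n<22/\varepsilon$. For larger $n$, apply Proposition 3 to the terms with $m\ge\varepsilon n/2$. The other terms have total probability at most $e^{-\varepsilon n/8}$ by the Chernoff bound. Thus
$$
D(P_{\|W\|^2}\|\chi^2_n)\le\frac{8C_0\kappa}{\varepsilon^3n}+n\delta\,e^{-\varepsilon n/8}\le\frac Cn. \qquad∎
$$

By (2), the same bound holds for $D(P_{RW}\|P_G)$ and $D(P_{\|W\|}\|P_{\|G\|})$ when $n\ge2$. It passes to each coordinate by data processing, as in [1]. In fact, the coordinates of $RW$ are identically distributed and $P_G$ is a product measure, so superadditivity of the divergence gives
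$$
D(P_{(RW)_i}\|P_{G_i})\le\tfrac1nD(P_{RW}\|P_G)=O(n^{-2}).
$$

## IV. Other Lattices

It is noted in [1] that the analysis carries over to other lattices, with the perturbation left unspecified. We verify this for Weibull perturbations.

**Proposition 5.** *Let $V$ be uniform on the Voronoi cell $\mathcal C$ of a fixed full-rank lattice in $\mathbb R^d$. Let $Z\in\mathbb R^d$ be independent of $V$, with i.i.d. Weibull entries of scale $\lambda$ and shape $k<2$, and let $s>0$. Suppose that $B=\|sV+Z\|^2$ has mean $d$ and variance $2d$. If $W\in\mathbb R^n$ consists of $n/d$ independent copies of $sV+Z$, then $D(P_{RW}\|P_G)=O(n^{-1})$.*

*Proof.* We follow the three steps above, with $g_d$ in place of $g_1$.

The density of $sV+Z$ at $y$ is $\mathbf P\{Z\in y-s\mathcal C\}/\mathrm{vol}(s\mathcal C)$, which is bounded and continuous. Let $r(x)$ be its average over the sphere of radius $x$. Then (6) becomes $b(t)/g_d(t)=(2\pi)^{d/2}e^{t/2}r(\sqrt t)$.

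Since $\mathcal C$ is a neighborhood of the origin, there is $\eta>0$ such that $y-s\mathcal C\supseteq[x,x+\eta]\times[0,\eta]^{d-1}$ whenever $\|y-xe_1\|\le\eta$. Such $y$ fill at least a fraction $c(1+x)^{1-d}$ of the sphere. Hence
$$
r(x)\ge c(1+x)^{1-d}\,\mathbf P\{x\le Z_1\le x+\eta\}>0,
$$
which gives the first bound in (7). The second holds because $\mathcal C$ is bounded and $(\|Z\|/\lambda)^k\le\sum_i(Z_i/\lambda)^k$, a sum of $d$ standard exponentials. Step 1 then goes through.

In Step 2, $3A$ becomes $(d+2)A$, and only the neighborhood of $t=0$ needs a new argument. Since $\mathbf E[(A-d)(A-t)-2A]=0$, we can compute $-w(t)$ on the event $\{A\le t\}$. For $t\le1$, this gives $|w(t)|\le C\,\mathbf P\{A\le t\}\le Ct^{d/2}$, while $a(t)\ge ct^{d/2-1}$. So $w^2/a$ is bounded there.

Step 3 applies with $M\sim\mathrm{Binomial}(n/d,\varepsilon)$, $m=dM$ and $\ell=n/d-M$, and (2) completes the proof. ∎

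## V. Conclusion

For moment-matched Weibull noise, the $O(n^{-1})$ bound of [1] follows from a mixture decomposition, one identity for the score, and Gross's inequality. The constants depend on the noise parameters and are not claimed to be uniform as $k\to0$. The argument relies on a Gaussian mixture component in the noise, so it does not cover bounded perturbations.
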